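# Loss of Sharp Edges under Total Variation Regularization in Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positron Emission Tomography, Total Variation, Edges, Prescribed Mean Curvature

**AMS classifications:** 35, 44, 49, 65

## Abstract

Total variation (TV) regularization is used in positron emission tomography (PET) because it is expected to return sharp edges. We show that the exact minimizer typically has none. We study the continuum problem with isotropic TV and complete line data in two and three dimensions. The data term is either the Poisson likelihood with a positive background rate or least squares. A discontinuity can survive only along an entire closed $C^2$ edge of the object, so every polygonal or polyhedral object has a continuous reconstruction. Our main result is that an object with generic smooth edges also has a continuous reconstruction, for all values of the regularization parameter at once. For least squares in the whole plane, with exact data from one uniform Lipschitz Jordan domain, there are no exceptional shapes. With zero background, the polygonal and generic results hold for exact planar data and small parameters, inside regions of positive activity.

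## 1 Introduction

In PET the intensity of a tracer is reconstructed from counts of photon pairs emitted along lines. Jonsson, Huang and Chan [14] proposed to regularize the Poisson likelihood with the total variation of Rudin, Osher and Fatemi [19]. Their aim was to recover objects, such as tumors, that are separated from the surrounding tissue by a jump in intensity. Preservation of edges remains the usual reason for choosing TV in tomography; see for example [5]. We ask whether the jumps of the object are in fact present in the minimizer.

For denoising the expectation is justified. When the parameter is small, a disc keeps its jump at the exact radius [20], and a square keeps its jump away from the corners; see [8]. Caselles, Chambolle and Novaga showed that denoising creates no new jumps [6], and this has been extended to many regularizers [21, 9]. Continuity of the minimizer is known when the data are continuous [7, 18].

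The known results for inverse problems point the same way. Level sets converge in the Hausdorff distance under a source condition [13]. Problems with finitely many measurements have piecewise constant minimizers [2, 3]. The closest work is that of De Castro, Duval and Petit [11]. They treat operators with a $C^1$ kernel, a class that excludes line integrals. Under a nondegeneracy condition and at low noise, they prove that a piecewise constant object has a piecewise constant reconstruction with the same number of shapes.

We prove that complete tomographic data give the opposite behavior. For least squares, or for the Poisson likelihood with any positive background rate, we obtain the following.

- A closed edge survives entirely or not at all. One corner removes the discontinuity along the whole edge.
- For generic $C^\infty$ edges, in the sense of Baire, the reconstruction is continuous for every regularization parameter.
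- In the whole plane, with exact data, a single uniform object always loses its edge. We prove this for every Lipschitz Jordan domain and every parameter under least squares. Under the Poisson likelihood we prove it for centrally symmetric convex domains and small parameters.

We also treat the planar model without background, which is the one in [14], for small parameters and objects inside an active body. Finally, we carry the positive-background results over to binned Poisson counts in the limit of high dose and fine detectors.

The proofs use the prescribed curvature problem solved by the level sets, as in [6, 8, 13]. All level sets have the same curvature function. When that function is $C^1$, two level lines that touch must coincide, a fact used in [11]. Here we only have a modulus of continuity $h\log(1/h)$, but this suffices by a maximum principle of Vázquez type [22]. We then compare two opposite deformations, an idea from [21, 9], to obtain the counterpart of the inclusion in [6]. A surviving edge must therefore solve a curvature equation exactly. We exclude this for generic shapes by a counting argument in the spirit of [17], and for a single object by a dilation argument of Pohozaev type.

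Section 2 describes the model and Section 3 states the results. Section 4 solves three phantoms exactly, and shows that the main restrictions cannot be dropped. The proofs are in Section 5, and the maximum principle is in the appendix.

**Notation:** $B_r(x)$ is an open ball, $B_r=B_r(0)$, and $1_F$ is the indicator of $F$. We write $TV(v)=|Dv|(\Omega)$ and $\mathrm{Per}(F)=TV(1_F)$; see [1] for functions of bounded variation. We put $\omega(h)=h\log(1/h)$ and $\omega(0)=0$. For a vector $e$ we put $\Delta_e v=v-v(\cdot-e)$, both for functions of points and for functions of lines. The positive constants $c$ and $C$ may change from line to line.

## 2 Mathematical Formulation of PET

Let $d\in\{2,3\}$. The field of view $\Omega$ is either a bounded open convex subset of $\mathbf R^d$ or the whole plane $\mathbf R^2$. Functions on $\Omega$ are extended by zero.

A line is written $\ell=\{p+t\theta\}$ with $|\theta|=1$ and $p\perp\theta$. Lines carry the measure $d\ell=dp\,d\theta$, where $d\theta$ has total mass one, and $\|\cdot\|$ denotes the norm of $L^2(d\ell)$. The projection $Pv(\ell)$ is the integral of $v$ over $\ell$. Its adjoint $P^*$ averages over the lines through a point. Both commute with translations, and

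$$\int Pv\,d\ell=\int v\,dx,\qquad P^*Pv(x)=c_d\int\frac{v(z)}{|x-z|^{d-1}}\,dz,\qquad c_2=\frac1\pi. \tag{1}$$

If $P|v|\in L^2$, then $\|Pv\|^2$ is a Riesz energy, and so is a positive multiple of $\|v\|_{\dot H^{-1/2}}^2$; see [15]. In particular $Pv$ determines $v$.

In the plane we also have

$$Pv\le |Dv|(\mathbf R^2)\quad\text{a.e.},\qquad 0\le v\in L^2(\mathbf R^2). \tag{2}$$

Indeed, if $v$ is integrable, each parallel projection is an integrable function of one variable whose variation is at most $|Dv|(\mathbf R^2)$. In general, apply this to $(v-\varepsilon)_+$ and let $\varepsilon\to0$.

An *object* is a bounded function $f\ge0$ with compact support in $\Omega$, such that $|Df|(B_r(x))\le Cr^{d-1}$ for all $x$ and $r$. This includes piecewise Lipschitz intensities with finitely many Lipschitz interfaces. The *edge set* $\Sigma_f$ is the closure of the jump set of $f$.

Given a sinogram $y$ and a parameter $\alpha>0$, we minimize

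$$L(u)=\alpha\,TV(u)+\int\Phi(Pu,y)\,d\ell,\qquad \Phi(g,y)=\int_y^g\frac{t-y}{b+\sigma t}\,dt, \tag{3}$$

over $\mathcal S=\{u\in L^{d/(d-1)}(\Omega);\ u\ge0,\ TV(u)<\infty\}$. There are two models.

- **Poisson:** $\sigma=1$. Then $\Phi=g-y-(y+b)\log\frac{g+b}{y+b}$. Here $y+b$ is the observed count rate, and the constant $b$ is the rate of random and scattered coincidences.
- **Least squares:** $\sigma=0$ and $b=1$. Then $\Phi=\frac12(g-y)^2$.

The Poisson model with $b=0$ is the continuum form of the functional in [14], without the smoothing of TV. We assume $b>0$ everywhere except in Theorem 3.4 and the last phantom of Section 4.

The sinogram is

$$y=Pf+w. \tag{4}$$

The error $w$ is bounded and vanishes on the lines that miss some ball. It satisfies $|\Delta_ew|\le C|e|$ and $\inf(b+\sigma w)>0$. It need not be small.

## 3 Edges of the Total Variation Reconstruction

Let $u$ be the minimizer, which exists and is unique by Lemma 5.1. Put

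$$g=Pu,\qquad \rho=\frac{y-g}{b+\sigma g},\qquad q=\frac1\alpha P^*\rho .$$

The optimality condition is

$$\int\rho\,Pv\,d\ell\le\alpha\,TV(v)\quad(v\in\mathcal S,\ Pv\in L^2),\qquad\text{with equality for }v=u. \tag{5}$$

The equality is the continuum form of the loss of counts noted in [14]. By convexity, (5) is also sufficient for minimality.

Below, a hypersurface is a curve if $d=2$ and a surface if $d=3$. A *closed* hypersurface is compact, connected and without boundary. Mean curvature is the sum of the principal curvatures, and is positive for a ball. We call $u$ continuous if it has a representative that is continuous in $\Omega$.

**Theorem 3.1** *Let $b>0$ and $\alpha>0$. The minimizer has a representative whose points of discontinuity in $\Omega$ form a countable, possibly empty, union of disjoint closed hypersurfaces. Each such hypersurface $\Gamma$ has the following properties.*

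(i) *$\Gamma$ is of class $C^{2,\beta}$ for every $\beta<1$.*

(ii) *The one-sided limits of $u$ along $\Gamma$ are constants $u^+>u^-$.*

(iii) *$\Gamma\subset\Sigma_f$. At almost every point of $\Gamma$, the trace of $f$ is strictly larger on the side of $u^+$.*

(iv) *As the boundary of that side, $\Gamma$ has mean curvature $q$.*

**Corollary 3.1** *Let $b>0$. If $\Sigma_f$ contains no closed $C^2$ hypersurface, then $u$ is continuous for every $\alpha>0$.*

This covers all polygonal and polyhedral objects, and hence all pixel and voxel phantoms. It covers finitely many disjoint closed Lipschitz edges, provided each fails to be $C^2$ at one point. Taking $f=0$, it also covers every sinogram that satisfies the conditions imposed on $w$.

We turn to smooth edges. Let $\Gamma_1,\dots,\Gamma_N\subset\Omega$ be disjoint closed $C^\infty$ hypersurfaces, with union $\Sigma$ and outer normal $\nu$. Choose $\delta$ so that $(x,t)\mapsto x+t\nu(x)$ embeds $\Sigma\times[-\delta,\delta]$ in $\Omega$. Nearby shapes are described by

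$$\mathcal O=\{\psi\in C^\infty(\Sigma);\ \max|\psi|<\delta\},\qquad X_\psi(x)=x+\psi(x)\nu(x).$$

With the $C^\infty$ topology, $\mathcal O$ is a Baire space. Let $E_i^\psi$ be the region enclosed by $X_\psi(\Gamma_i)$, and put

$$f_\psi=f_0+\sum_{i=1}^Nf_i\,1_{E_i^\psi}. \tag{6}$$

Here $f_0,\dots,f_N$ are fixed Lipschitz functions with compact support in $\Omega$, such that $f_\psi\ge0$ for all $\psi\in\mathcal O$.

**Theorem 3.2** *Let $b>0$ and fix $w$. There is a dense $G_\delta$ subset of $\mathcal O$ such that, for $\psi$ in this subset, the reconstruction from $y=Pf_\psi+w$ is continuous for every $\alpha>0$. If $\alpha$ is restricted to a compact subinterval of $(0,\infty)$, the subset can be taken open and dense.*

A statement about generic shapes does not decide the case of a disc or an ellipse. The next theorem addresses such shapes.

**Theorem 3.3** *Let $\Omega=\mathbf R^2$, $w=0$ and $f=c_01_E$, where $c_0>0$ and $E$ is a Jordan domain with Lipschitz boundary.*

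(i) *For least squares, $u$ is continuous for every $\alpha>0$.*

(ii) *For the Poisson model with $b>0$, if $E$ is convex and centrally symmetric, then $u$ is continuous for all sufficiently small $\alpha>0$.*

When there is no background, the activity of the surrounding body can take its place.

**Theorem 3.4** *Consider the Poisson model with $b=0$ and $w=0$ in a bounded convex $\Omega\subset\mathbf R^2$. Let $G$ be open with $\overline G\subset\Omega$. Assume that $f\ge c_0>0$ in a neighborhood of $\overline G$, and that $\Sigma_f\cap\partial G=\emptyset$. Then there is $\alpha_0>0$ with the following properties.*

(i) *For $0<\alpha\le\alpha_0$, every minimizer satisfies the conclusions of Theorem 3.1 in $G$.*

(ii) *Suppose that $f$ is given by (6) with $\psi=0$, where the closed $\delta$-neighborhood of $\Sigma$ lies in $G$ and $f_0$ is required to be Lipschitz only in $G$. Then, for $\psi$ in a dense $G_\delta$ subset of a neighborhood of $0$ in $\mathcal O$, every minimizer for $y=Pf_\psi$ is continuous in $G$, for all $0<\alpha\le\alpha_0$.*

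The test phantom of [14] consists of rectangles of positive intensity in a uniform disc. By part (i), its continuum reconstruction for small $\alpha$ has no jump at or near any of the rectangles.

Finally we consider counted data. Let $\Omega$ be bounded and $b>0$. For each dose $n\in\mathbf N$, partition the lines meeting $\Omega$ into finitely many tubes $T$. Assume that

$$\max_T\operatorname{diam}T\to0,\qquad n\min_T|T|/\log n\to\infty .$$

Let $N_T$ be Poisson with mean $n\int_T(Pf+b)\,d\ell$. Let $u_n$ be any minimizer in $\mathcal S$ of

$$\alpha\,TV(v)+\int v\,dx-\frac1n\sum_TN_T\log\int_T(Pv+b)\,d\ell .$$

**Theorem 3.5** *Fix $\alpha>0$, and suppose that the Poisson reconstruction $u$ from $y=Pf$ is continuous. Then, almost surely, $u_n\to u$ in $L^\infty(K)$ for every compact $K\subset\Omega$.*

In particular, the height of the largest jump of $u_n$ in $K$ tends to zero. If $u_n$ is piecewise constant, an apparent edge breaks into ever smaller steps as the data improve.

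## 4 Phantom Study

In this section $\Omega=\mathbf R^2$, $w=0$, and $s$ is the signed distance of a line from the origin. By the coarea formula, (5) holds if $\int qu=TV(u)$ and $\int_Fq\le\mathrm{Per}(F)$ for all $F$ of finite measure.

**A disc, with least squares.** Let $f=1_{B_1}$, $0<\alpha<1$ and $t_0=1-\alpha^2$. We claim that

$$u(x)=\frac\alpha\pi\int_0^{\min(t_0,\,|x|^{-2})}\frac{t^{3/2}\,dt}{(1-t)\sqrt{t_0-t}}. \tag{7}$$

Let $\chi_t=\sqrt t\,1_{\{|x|^2<1/t\}}$. Then $TV(\chi_t)=2\pi$ and $P\chi_t=2\sqrt{(1-ts^2)_+}$. The function (7) is the superposition of the $\chi_t$, $0<t<t_0$, with density $\alpha t/(\pi(1-t)\sqrt{t_0-t})$. The substitution $s^2=\zeta/(tt')$ gives a factorization of Copson type [10],

$$\int P\chi_t\,P\chi_{t'}\,d\ell=\frac4{tt'}\int_0^{\min(t,t')}\sqrt{(t-\zeta)(t'-\zeta)}\,\frac{d\zeta}{\sqrt\zeta}.$$

For $\zeta<t_0$ we have

$$\frac\alpha\pi\int_\zeta^{t_0}\sqrt{\frac{t'-\zeta}{t_0-t'}}\,\frac{dt'}{1-t'}=\sqrt{1-\zeta}-\alpha .$$

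Since $f=\chi_1$, it follows that

$$\alpha\int q\chi_t=\frac4t\int_0^t\sqrt{\frac{t-\zeta}\zeta}\,\min\Big(\alpha,\sqrt{(1-\zeta)_+}\Big)\,d\zeta .$$

Hence $0\le\int_{B_r}q\le2\pi r$, with equality on the right for $r\ge t_0^{-1/2}$. So $q$ is the divergence of a radial field of length at most one, and $\int qu=TV(u)$. This proves (7).

Substituting $t=1-\alpha^2\zeta$ in (7) gives the shape of the blurred edge. At $|x|=1+\alpha^2X/2$, with $X\ge1$ fixed,

$$u(x)\to\frac2\pi\arcsin X^{-1/2}\qquad(\alpha\to0).$$

**Two concentric discs, with least squares.** Add $c_01_{B_r}$ to both $f$ and the function (7), where $c_0>0$ and $r\ge t_0^{-1/2}$. The residual is unchanged and (5) still holds. The outer edge therefore survives with its full height, while the inner edge is lost. So Theorem 3.2 does not hold for all shapes, and Theorem 3.3 does not extend to two objects. By Theorem 3.2, an arbitrarily small smooth deformation of this phantom removes the outer edge too.

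**A disc without background.** Take the Poisson model with $b=0$ and $f=1_{B_1}$. Define $\tau\in(0,1)$ by $4\alpha\tau^3=1-\tau^4$, and put $a=(\tau+\tau^{-1})/2>1$. We claim that $u=(\tau/a)^21_{B_a}$ is a minimizer.

The function $h=1+\rho$ equals $(a/\tau)^2\sqrt{(1-s^2)/(a^2-s^2)}$ for $|s|<1$, and zero otherwise. It is nonincreasing in $|s|$, so $q$ is radially nonincreasing. Put $\Theta(r)=\frac\alpha r\int_{B_r}q$. Then

$$\Theta(r)=2\int\sqrt{(1-s^2/r^2)_+}\,h(s)\,ds-\pi r,\qquad \Theta'(r)=2\int_{-1}^1\frac{\zeta^2h(r\zeta)}{\sqrt{1-\zeta^2}}\,d\zeta-\pi .$$

Thus $\Theta$ is concave, and $\Theta(a)=\pi a(\tau^{-2}-1)=2\pi\alpha$. Also $\Theta'(a)=0$, because

$$\int_{-1}^1\frac{s^2\sqrt{1-s^2}}{a^2-s^2}\,ds=\frac{\pi\tau^2}2 .$$

Hence $\int_{B_r}q\le2\pi r$, with equality at $r=a$. Comparing $F$ with the centered disc of equal area gives $\int_Fq\le\mathrm{Per}(F)$, which proves the claim.

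This reconstruction has a sharp edge at the wrong radius. So Theorem 3.1 is false for $b=0$ without a restriction such as the one in Theorem 3.4.

## Conclusions

With complete data, and with least squares or a positive background rate, a jump in the TV reconstruction is exceptional. It requires an entire smooth edge of the object to satisfy a curvature equation exactly.

The transition that replaces the jump may still be steep. For the disc (7) its width is of order $\alpha^2$, which can be less than a pixel, although its tail decays slowly. We have not obtained a general modulus of continuity. Formula (7) shows that no Hölder exponent above $1/2$ can hold in general.

## 5 Proofs of the Theorems

Put $U_t=\{u>t\}$ and

$$\mathcal F(F)=\mathrm{Per}(F)-\int_Fq,\qquad F\subset\Omega,\ |F|<\infty .$$

We begin with the basic bounds. The argument for boundedness is standard; compare [4].

**Lemma 5.1** *$L$ has a unique minimizer, and it satisfies (5). We have $\mathcal F\ge0$, and $\mathcal F(U_t)=0$ for every $t>0$. The functions $u,g,\rho,q$ are bounded, $|Du|(\mathbf R^d)\le C$, and*

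$$|Du|(B_r(x))\le Cr^{d-1}\qquad\text{if }r\le1\text{ and }\overline{B_r(x)}\subset\Omega. \tag{8}$$

*For fixed $w$, the bounds are uniform when $\alpha$ ranges over a compact subinterval of $(0,\infty)$ and the objects are uniformly bounded with supports in a fixed compact set.*

*Proof.* Note that $L(0)<\infty$, and take a minimizing sequence $v_k$.

Let $\Omega$ be bounded. Since $\Phi(g,y)\ge cg-C$, the sequence is bounded in $BV(\Omega)$. A subsequence converges in $L^1$, and so do its projections.

Let $\Omega=\mathbf R^2$. The sequence is bounded in $L^2$ by the Sobolev inequality, and a subsequence converges in $L^1_{\rm loc}$. By (2), $Pv_k$ is uniformly bounded. Hence $\Phi(Pv_k,y)\ge c(Pv_k-y)^2$, and $\|Pv_k\|\le C$. By (1), $(\int_{B_r}v_k)^2\le Cr$, and therefore

$$\int_{|x|>r}\frac{v_k}{|x|}\,dx\le Cr^{-1/2}.$$

The fraction of lines through $x$ that meet a fixed disc is $O(1/|x|)$. So the projections converge in $L^1_{\rm loc}$ to the projection of the limit.

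In both cases Fatou's lemma and the lower semicontinuity of $TV$ give a minimizer $u$. Any minimizer has $g\in L^2$. For bounded $\Omega$ this follows from (1) and the Hardy–Littlewood–Sobolev inequality. Uniqueness follows because $\Phi$ is strictly convex in $g$ and $P$ is injective.

We have $\partial_g\Phi=-\rho$, and $\partial_g^2\Phi$ is bounded for $g\ge0$. Comparing $u$ with $u+\varepsilon v$ and with $(1\pm\varepsilon)u$ gives (5). Taking $v=1_F$ gives $\mathcal F\ge0$. By the coarea formula, the equality in (5) reads $\int_0^\infty\mathcal F(U_t)\,dt=0$. So $\mathcal F(U_t)=0$ for almost every $t$. Since $U_{t'}\uparrow U_t$ as $t'\downarrow t$, lower semicontinuity extends this to every $t>0$.

Next, $q\le\sup|y|/(\alpha b)$. If $|U_t|\le|\Omega|/2$, the isoperimetric inequality in $\Omega$ gives

$$c|U_t|^{(d-1)/d}\le\mathrm{Per}(U_t)=\int_{U_t}q\le C|U_t|.$$

Thus $|U_t|$ is either zero or bounded below. By Chebyshev's inequality it is zero for large $t$, so $u$ is bounded. Then $g$ is bounded, by (2) or because $\Omega$ is bounded. Hence $\rho$ and $q$ are bounded.

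Comparing $U_t$ with $U_t\setminus B_r(x)$ bounds the perimeter of $U_t$ in $B_r(x)$ by $Cr^{d-1}$. The coarea formula gives (8). For bounded $\Omega$, extension by zero is a bounded map from $BV(\Omega)$ to $BV(\mathbf R^d)$. All these bounds come from $L(u)\le L(0)$ and the bounds on $y$ and $\alpha$, so they are uniform as stated. ∎

For two pairs $(y_1,g_1)$ and $(y_2,g_2)$, the corresponding residuals satisfy

$$\rho_1-\rho_2=A_1(y_1-y_2)-A_2(g_1-g_2),\qquad c\le A_1,A_2\le C. \tag{9}$$

Here $A_1=1/(b+\sigma g_1)$ and $A_2=A_1(b+\sigma y_2)/(b+\sigma g_2)$, and the bounds follow from Lemma 5.1. No regularity of $A_1$ and $A_2$ will be needed.

**Lemma 5.2** *The function $q$ has a continuous representative in $\Omega$. On each compact subset it satisfies $|q(x)-q(x')|\le C\omega(|x-x'|)$ for small $|x-x'|$. The constant is uniform as in Lemma 5.1, provided the growth bound for $|Df|$ is uniform.*

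*Proof.* Let $h$ be small and $|e|\le2h$. Applying (9) to a line and its translate gives

$$|\Delta_eq|\le C\,P^*P(|\Delta_eu|+|\Delta_ef|)+Ch .$$

The average of $|x'-z|^{1-d}$ over $x'\in B_h(x)$ is at most $C(h+|z-x|)^{1-d}$. This weight changes by a bounded factor under shifts of length $2h$. With $\mu=|Du|+|Df|$ we obtain

$$\frac1{|B_h|}\int_{B_h(x)}|\Delta_eq|\le Ch\int\frac{d\mu(z)}{(h+|z-x|)^{d-1}}+Ch\le C\omega(h).$$

The last step uses (8), the growth bound for $f$, and $\mu(\mathbf R^d)\le C$.

So the mean oscillation of $q$ on $B_h(x)$ is at most $C\omega(h)$. Since $\sum_{j\ge0}\omega(2^{-j}h)\le C\omega(h)$, the averages of $q$ over shrinking balls converge. The limit differs from the average over $B_h(x)$ by at most $C\omega(h)$. Comparing the averages at $x$ and $x'$, with $h=|x-x'|$, proves the lemma. ∎

We use the following regularity theory [16, Theorems 21.8, 21.11 and 28.1]. Suppose that $U$ minimizes $\mathrm{Per}(F)-\int_Fq$, and that $|q|\le Q$ in an open subset of $\mathbf R^d$, $d\le7$. Then the following hold in that subset.

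**(R1)** $U$ has an open representative whose boundary is an embedded $C^{1,\beta}$ hypersurface, $\beta<1/2$, with $U$ locally on one side.

**(R2)** There are $c,r_0>0$, depending only on $d$ and $Q$, such that $U$ and its complement each occupy measure at least $cr^d$ in every ball of radius $r<r_0$ that is centered on $\partial U$ and compactly contained in the subset.

We use the open representatives of the sets $U_t$, which are nested. Where $U_t$ is the region below a graph $x_d=\gamma(\xi)$, the first variation gives

$$-\operatorname{div}\frac{\nabla\gamma}{\sqrt{1+|\nabla\gamma|^2}}=q(\xi,\gamma(\xi)). \tag{10}$$

By Lemma 5.2 and interior elliptic regularity [12], $\gamma\in C^{2,\beta}$ for every $\beta<1$.

Define, with $\sup\emptyset=0$,

$$u^-(x)=\sup\{t>0;\ x\in U_t\},\qquad u^+(x)=\sup\{t>0;\ x\in\overline{U_t}\}.$$

Then $u^-\le u^+$, the function $u^-$ is lower semicontinuous, and $u^+$ is upper semicontinuous. Both equal $u$ almost everywhere. So the representative $u^+$ is continuous at every point of $\Omega$ outside

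$$J=\{x\in\Omega;\ u^-(x)<u^+(x)\}.$$

**Lemma 5.3** *$J$ is a countable disjoint union of connected hypersurfaces, which we call sheets. On each sheet $u^-$ and $u^+$ are constant, and they are the one-sided limits of $u$. The sheet is a component of $\partial U_t\cap\Omega$ for every $t\in(u^-,u^+)$.*

*Proof.* Let $t<t'$, and suppose that $\partial U_t$ and $\partial U_{t'}$ meet in $\Omega$. The sets are nested, so they have the same outer normal at that point. Locally they lie below graphs $\gamma_1\ge\gamma_2$.

Subtract the two equations (10). By Lemma 5.2, $v=\gamma_1-\gamma_2$ satisfies

$$a^{ij}\partial_{ij}v+a^i\partial_iv\le C\omega(v),$$

with bounded coefficients and $(a^{ij})$ uniformly elliptic. By Theorem A.1, $v$ vanishes near the point. The intersection of the two boundaries is therefore open and closed in each of them, and consists of whole components.

Let $x\in J$. Then $x\in\partial U_t$ for all $t\in(u^-(x),u^+(x))$, and these boundaries have the same component $\Gamma$ through $x$. For $x'\in\Gamma$ this gives $u^-(x')\le u^-(x)$ and $u^+(x')\ge u^+(x)$. Exchanging $x$ and $x'$ gives equality.

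Fix $t$ in this interval. Near $x$ we have $u>t$ almost everywhere on one side of $\Gamma$, and $u\le t$ almost everywhere on the other. Together with semicontinuity, this identifies the one-sided limits. Each sheet is a component of $\partial U_t\cap\Omega$ for a rational $t$, so there are countably many. ∎

We next estimate the projections of a thin layer. Let $I\subset\mathbf R^{d-1}$ be a cube of side at most one, let $|\nabla\gamma|\le1$, and put

$$W_h(I)=\{(\xi,x_d);\ \xi\in I,\ \gamma(\xi)<x_d<\gamma(\xi)+h\}.$$

**Lemma 5.4** *For all sufficiently small $h$, with constants depending only on $d$,*

$$P^*P1_{W_h(I)}\le C\omega(h),\qquad c|I|\,h\,\omega(h)\le\|P1_{W_h(I)}\|^2\le C|I|\,h\,\omega(h).$$

*Proof.* The layer meets a ball of radius $r$ in measure at most $C\min(r^d,hr^{d-1},h)$. Inserting this in (1) gives the first bound. Integrating that bound over the layer gives the last.

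Two points of the layer are at distance at most $2|\xi-\xi'|+h$. So by (1),

$$\|P1_{W_h(I)}\|^2\ge c_dh^2\int_I\int_I(2|\xi-\xi'|+h)^{1-d}\,d\xi\,d\xi'\ge c|I|h^2\log(1/h).\qquad∎$$

**Lemma 5.5** *Let $\Gamma$ be a sheet and $m=u^+-u^-$. Let $j$ be the trace of $f$ from the side of $u^+$, minus its trace from the other side. Then $j\ge cm$ almost everywhere on $\Gamma$.*

*Proof.* Fix $t\in(u^-,u^+)$ and a point of $\Gamma$. Choose coordinates in which $U_t$ is locally the region below a graph $\gamma$ with $|\nabla\gamma|\le1$. Let $I$ be a small cube whose double $2I$ has closure in the domain of $\gamma$. Write $W=W_h(I)$, $W'=W_h(2I)$ and $\Delta=\Delta_{he_d}$, where $e_d$ is the last coordinate vector. We estimate $\int_W\Delta q$ from both sides.

*Upper bound.* Take $\varphi\in C_c^\infty(2I)$ with $0\le\varphi\le1$ and $\varphi=1$ on $I$. Compare $U_t$ with the two sets obtained by replacing $\gamma$ with $\gamma\pm h\varphi$, and add the inequalities. The Hessian of $\sqrt{1+|p|^2}$ is at most the identity, so

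$$\int_{2I}\int_0^{h\varphi}\big[q(\xi,\gamma+\tau)-q(\xi,\gamma+\tau-h\varphi)\big]\,d\tau\,d\xi\le h^2\int|\nabla\varphi|^2 .$$

The part over $I$ is $\int_W\Delta q$. By Lemma 5.2, the rest is at most $Ch\omega(h)\,|\operatorname{supp}\varphi\setminus I|$ in absolute value. This measure can be made arbitrarily small. Hence

$$\limsup_{h\to0}\frac1{h\omega(h)}\int_W\Delta q\le0. \tag{11}$$

*Lower bound.* Write

$$\Delta u=-m1_{W'}+r_1,\qquad \Delta f=-j(\xi)1_{W'}+r_2,\qquad R=|r_1|+|r_2| .$$

Then $\int R\le Ch$. Let $Z_\varepsilon$ be the $\varepsilon$-neighborhood of the graph over $\overline I$.

On almost every vertical line, the restrictions of $u$ and $f$ have bounded variation, with jumps $-m$ and $-j$ at the graph [1, Section 3.11]. The remainders $r_1$ and $r_2$ come from the rest of their derivatives. So for small $\varepsilon$ and $h<\varepsilon$,

$$\int_{Z_\varepsilon}R\le h\,(|Du|+|Df|)(Z_{2\varepsilon}\setminus\Gamma).$$

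The factor multiplying $h$ tends to zero with $\varepsilon$. The function $P^*P1_W$ is at most $C\omega(h)$ everywhere. For small $h$ it is at most $C_\varepsilon h$ outside $Z_\varepsilon$. It follows that

$$\int P1_W\,PR\,d\ell=o(h\omega(h)).$$

By (9),

$$\Delta\rho\ge cm\,P1_W-C\,P(j_+1_{W'})-C\,PR-Ch .$$

Multiply by $P1_W$, integrate, and use Lemma 5.4. This gives

$$\liminf_{h\to0}\frac{\alpha}{h\omega(h)}\int_W\Delta q\ge cm|I|-C\int_{2I}j_+\,d\xi ,$$

with constants independent of $I$.

By (11), $cm|I|\le C\int_{2I}j_+$ for all small cubes. Lebesgue's differentiation theorem completes the proof. ∎

*Proof of Theorem 3.1.* By Lemma 5.5, almost every point of a sheet is a jump point of $f$. So the sheet lies in $\Sigma_f$, which is a compact subset of $\Omega$. A sheet is relatively closed in $\Omega$, and is therefore compact. The other statements are Lemmas 5.3 and 5.5 and equation (10). Corollary 3.1 follows at once. ∎

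For Theorem 3.2 we show that moving an edge by $\eta$ changes $q$ along it by at most $C\omega(\eta)$ in the mean. The curvature of the edge can change by much more.

**Lemma 5.6** *Fix $\psi\in\mathcal O$ and $M>1$, and let $\eta$ be small. For $k=1,2$, let $\psi_k\in\mathcal O$ satisfy $\max|\psi_k-\psi|\le\eta$ and $\|\psi_k-\psi\|_{C^1}\le1$. Let $\alpha_k\in[1/M,M]$ with $|\alpha_1-\alpha_2|\le\eta^2$, and let $q_k$ correspond to $(f_{\psi_k},\alpha_k)$. Then, with $C$ independent of $\eta$, $\psi_k$ and $\alpha_k$,*

$$\int_\Sigma|q_1\circ X_{\psi_1}-q_2\circ X_{\psi_2}|\le C\omega(\eta).$$

*Proof.* The bounds of Lemmas 5.1 and 5.2 hold uniformly for these data. Put

$$W=\{x+t\nu(x);\ x\in\Sigma,\ |t-\psi(x)|\le\eta\}.$$

This set is covered by a fixed number of layers of thickness $C\eta$. So $\|P1_W\|^2\le C\eta\omega(\eta)$ by Lemma 5.4. Since $|f_{\psi_1}-f_{\psi_2}|\le C1_W$, the same bound holds for $\|y_1-y_2\|^2$.

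Apply (5) to each minimizer, with the other as test function. Adding the results gives

$$\int(\rho_1-\rho_2)(g_1-g_2)\,d\ell\ge(\alpha_1-\alpha_2)\big(TV(u_1)-TV(u_2)\big)\ge-C\eta^2. \tag{12}$$

By (9) and Young's inequality, $\|g_1-g_2\|^2\le C\|y_1-y_2\|^2+C\eta^2$. Using (9) again, $\|\rho_1-\rho_2\|^2\le C\eta\omega(\eta)$. Hence

$$\int_W|\alpha_1q_1-\alpha_2q_2|\le\|P1_W\|\,\|\rho_1-\rho_2\|\le C\eta\,\omega(\eta).$$

The $q_k$ are bounded, so also $\int_W|q_1-q_2|\le C\eta\omega(\eta)$. By Lemma 5.2, each $q_k$ varies by at most $C\omega(\eta)$ on each normal segment of $W$. These segments have length $2\eta$, and the lemma follows. ∎

*Proof of Theorem 3.2.* Let $\kappa[\psi](x)$ be the mean curvature of $X_\psi(\Sigma)$ at $X_\psi(x)$. In local coordinates,

$$\kappa[\psi]=-a^{jl}(\xi,\psi,\nabla\psi)\,\partial_{jl}\psi+a^0(\xi,\psi,\nabla\psi),$$

with smooth coefficients and $(a^{jl})$ positive definite.

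Suppose the reconstruction is not continuous. By Theorem 3.1, some $X_\psi(\Gamma_i)$ is a sheet, and so

$$\kappa[\psi]=\pm\,q\circ X_\psi\quad\text{on }\Gamma_i. \tag{13}$$

Fix $i$, the sign, and an integer $M>1$. Let $\mathcal B$ be the set of $\psi\in\mathcal O$ for which (13) holds with some $\alpha\in[1/M,M]$. By Baire's theorem it suffices to show that $\mathcal B$ is closed and has empty interior.

Let $\psi_n\in\mathcal B$ converge to $\psi\in\mathcal O$. Along a subsequence the parameters converge. Lemma 5.6 lets us pass to the limit in (13), so $\mathcal B$ is closed.

Suppose that $\psi$ is an interior point of $\mathcal B$. Choose a chart of $\Gamma_i$ containing $[0,1]^{d-1}$, and a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For a large integer $k$ and $s\in\{0,1\}^k$, put

$$\eta=\exp(-\sqrt k),\qquad \phi_s(\xi)=\eta\,\chi(\xi_2)\sum_{j=0}^{k-1}s_j\,\chi(k\xi_1-j).$$

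The factor $\chi(\xi_2)$ is omitted if $d=2$, and $\phi_s$ is extended by zero to $\Sigma$.

As $k\to\infty$, $\phi_s\to0$ in $C^\infty$, uniformly in $s$. So for large $k$, all $2^k$ functions $\psi+\phi_s$ lie in $\mathcal B$, each with a parameter $\alpha_s$. There are two patterns $s\ne s'$ with

$$|\alpha_s-\alpha_{s'}|\le M/(2^k-1)\le\eta^2 .$$

By (13) and Lemma 5.6,

$$\int_{\Gamma_i}\big|\kappa[\psi+\phi_s]-\kappa[\psi+\phi_{s'}]\big|\le C\omega(\eta)=C\eta\sqrt k. \tag{14}$$

On the other hand,

$$\kappa[\psi+\phi_s]=\kappa[\psi]-a^{11}(\xi,\psi,\nabla\psi)\,\partial_{11}\phi_s+O(\eta k).$$

Choose $j$ with $s_j\ne s_j'$, and integrate only over the strip $j<k\xi_1<j+1$ of the unit cube. This strip has measure $1/k$, so the left side of (14) is at least $c\eta k-C\eta$. For large $k$ this contradicts (14). ∎

For Theorem 3.3 we first need the object itself to minimize $\mathcal F$. Because of the constraint $u\ge0$, this means excluding holes on which $u$ vanishes.

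**Lemma 5.7** *In either case of Theorem 3.3, with $\alpha$ sufficiently small in case (ii), suppose that $u$ is not continuous. Then $\int_Eq=\mathrm{Per}(E)$.*

*Proof.* By Theorem 3.1, $\partial E$ is the only sheet and $E$ is the side of $u^+$. So $\partial E$ is $C^{2,\beta}$ for all $\beta<1$, and $u$ is continuous in $E$.

Fix $t_1\in(u^-,u^+)$. The set $U_{t_1}$ contains an inner collar of $\partial E$ and misses an outer collar. For $0<t\le t_1$, the sets $H_t=E\setminus U_t$ therefore lie in a fixed compact subset of $E$.

For $H$ compactly contained in $E$, put $\mathcal G(H)=\mathrm{Per}(H)+\int_Hq$. If $F\supset E$, then

$$\mathcal F(F\setminus H)=\mathcal F(F)+\mathcal G(H).$$

Taking $F=U_t\cup E$ shows that each $H_t$ minimizes $\mathcal G$. Letting $t\to0$, so does the set

$$H=\{x\in E;\ u(x)=0\}.$$

The sets $U_{t_1}\cap E$ and $U_{t_1}\setminus E$ are a positive distance apart, so $\mathcal F$ is additive on them. Since $\mathcal F\ge0$, it vanishes on both. Thus $\mathcal F(E)=-\mathcal G(H_{t_1})=-\mathcal G(H)$. It remains to show that $|H|=0$. Assume that $|H|>0$.

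*Case (i).* Put $V(z)=\int_{H+z}(f-u)$ and $D(z)=V(0)-V(z)$. We have $f-u\le c_0$, with equality on $H$. So $D$ is bounded and nonnegative, and $D(z)\ge c_0|H|$ for large $|z|$. For small $z$,

$$D(z)=\int_{(H+z)\setminus H}u=o(|z|),$$

because $u$ is continuous and vanishes on $H$, and $|(H+z)\setminus H|\le|z|\,\mathrm{Per}(H)$.

Since $H$ minimizes $\mathcal G$, the function

$$\pi\alpha\int_{H+z}q=\int\frac{V(z')}{|z-z'|}\,dz'$$

has a local minimum at $z=0$. Averaging over $|z|=\varepsilon$ gives $\int K_\varepsilon V\ge0$, where

$$K_\varepsilon(z)=\varepsilon^{-1}K(z/\varepsilon),\qquad K(z)=\int_{|\theta|=1}\frac{d\theta}{|z-\theta|}-\frac1{|z|}.$$

The kernel $K$ is integrable. Its integral is zero, since its Fourier transform is $O(|\xi|)$ at the origin. The Laplacian of $|z|^{-1}$ is $|z|^{-3}$, so $K(z)\ge c|z|^{-3}$ for $|z|\ge2$.

It follows that $\int K_\varepsilon D\le0$. But the region $|z|<2\varepsilon$ contributes $o(\varepsilon^2)$ to this integral, and the rest contributes at least $c\varepsilon^2$. This is a contradiction.

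*Case (ii).* The constants here do not depend on $\alpha$. Cutting off the gradient of the signed distance to $\partial E$ gives a compactly supported $C^{1,3/4}$ field $Z$, with $|Z|\le1$ and $Z=\nu$ on $\partial E$. Then

$$\operatorname{div}Z\in H^{1/2},\qquad \int f\operatorname{div}Z=TV(f),\qquad \int u\operatorname{div}Z\le TV(u).$$

From $L(u)\le L(f)$ we get $TV(u)\le TV(f)$, so $g\le C$ by (2). The same comparison gives

$$c\|y-g\|^2\le\alpha\int(f-u)\operatorname{div}Z\le C\alpha\|y-g\| .$$

Hence $\|y-g\|\le C\alpha$ and $\|\rho\|\le C\alpha$.

As $\alpha\to0$, $u$ tends to $f$ in $\dot H^{-1/2}$ with bounded variation, and so in $L^1(E)$. Thus $|H|\to0$. On the other hand, (1) gives $\|P1_H\|^2\le C|H|^{3/2}$. Since $\mathcal G(H)\le\mathcal G(\emptyset)=0$,

$$c|H|^{1/2}\le\mathrm{Per}(H)\le\alpha^{-1}\|\rho\|\,\|P1_H\|\le C|H|^{3/4}.$$

So $|H|\ge c$, which is impossible for small $\alpha$. ∎

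*Proof of Theorem 3.3.* Suppose that $u$ is not continuous. In case (ii), place the origin at the center of $E$. For $0<\lambda<1$ and a function $h$ of lines, write $h_\lambda(\ell)=h(\ell/\lambda)$.

The function $\lambda^{-1}u(\cdot/\lambda)$ has the same total variation as $u$, and its projection is $g_\lambda$. So (5) gives

$$\int\rho\,(g_\lambda-g)\,d\ell\le0. \tag{15}$$

Similarly, $\int\rho\,y_\lambda\,d\ell=\alpha c_0\lambda^{-1}\int_{\lambda E}q$. The derivative of $\lambda^{-1}\int_{\lambda E}q$ at $\lambda=1$ is

$$\int_{\partial E}q\;x\cdot\nu-\int_Eq .$$

On $\partial E$ the function $q$ is the curvature, so integration by parts shows that the first term is $\mathrm{Per}(E)$. By Lemma 5.7 the derivative is zero. Thus

$$\int\rho\,(y_\lambda-y)\,d\ell=o(1-\lambda). \tag{16}$$

In case (i), $\rho=y-g$ and $\|\rho_\lambda\|=\sqrt\lambda\,\|\rho\|$. By the Cauchy–Schwarz inequality, (15) and (16),

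$$(\sqrt\lambda-1)\|\rho\|^2\ge\int\rho\,(\rho_\lambda-\rho)\,d\ell\ge o(1-\lambda).$$

Letting $\lambda\to1$ gives $\rho=0$.

In case (ii), the chord length of $E$ in each direction is an even function of the offset, and is concave on its support. Hence $y_\lambda\le y$. The function $\Phi$ is jointly convex, with $\partial_g\Phi=-\rho$ and $\partial_y\Phi=\log(1+\rho)\le\rho$. Therefore

$$\Phi(g_\lambda,y_\lambda)\ge\Phi(g,y)-\rho\,(g_\lambda-g)+\rho\,(y_\lambda-y).$$

Integrating, and using (15) and (16), gives $(\lambda-1)\int\Phi(g,y)\,d\ell\ge o(1-\lambda)$. Again $\rho=0$.

In both cases $q=0$, which contradicts Lemma 5.7. ∎

*Proof of Theorem 3.4.* Now $\Phi(g,0)=g$ and $\rho=y/g-1$, where $y/g$ is taken to be zero when $y=0$. Since $L(f)<\infty$, minimizers exist as in Lemma 5.1.

Comparison with $u+\varepsilon v$ and monotone convergence give

$$\int\frac yg\,Pv\,d\ell\le\alpha\,TV(v)+\int v .$$

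Comparison with $(1\pm\varepsilon)u$ gives equality for $v=u$. So (5) holds, and as before the sets $U_t$ minimize $\mathcal F$. From $L(u)\le L(f)$ we obtain

$$TV(u)\le TV(f),\qquad \int\Phi(g,y)\,d\ell\le\alpha\,TV(f). \tag{17}$$

For $\alpha\le1$ this bounds $u$ in $BV$, and so bounds $g$ by (2).

We claim that $g\ge c$ on almost every line meeting $G$, uniformly for small $\alpha$ and, in part (ii), for small $\|\psi\|_{C^1}$. It suffices to consider minimizers $u_n$ with $\alpha_n\to0$ and, in part (ii), $\psi_n\to0$ in $C^1$. The corresponding objects converge to $f$ in $L^1$, and their total variations converge to $TV(f)$. By (17), Fatou's lemma and the injectivity of $P$,

$$u_n\to f\ \text{ in }L^1,\qquad \limsup TV(u_n)\le TV(f).$$

Choose an open $G'\supset\overline G$ such that $f\ge c_0$ near $\overline{G'}$. By the coarea formula,

$$TV(u_n)\ge|D\min(u_n,c_0)|(G')+|D\min(u_n,c_0)|(\Omega\setminus\overline{G'})+TV((u_n-c_0)_+).$$

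By lower semicontinuity, the sum of the last two terms has lower limit at least $TV(f)$. So the first term on the right tends to zero, and $(c_0-u_n)_+\to0$ in $BV(G')$.

Take $\chi\in C_c^\infty(G')$ with $0\le\chi\le1$ and $\chi=1$ near $\overline G$. By (2),

$$Pu_n\ge c_0P\chi-P\big(\chi(c_0-u_n)_+\big)\ge c_0P\chi-o(1),$$

uniformly outside a null set of lines. Since $P\chi\ge c$ on the lines meeting $G$, the claim follows.

On these lines $y$ is also bounded above and below. Hence (9) holds on them, and $q$ is bounded in $G$. By (R2), if $U_t$ meets a given compact subset of $G$, then $|U_t|\ge c$. Since $|U_t|\le C/t$, the function $u$ is locally bounded in $G$, and (8) holds locally in $G$.

The proofs of Lemmas 5.2, 5.3 and 5.5 use only these local bounds, the bound on $|Du|(\mathbf R^2)$, and (9) on lines passing near the points considered. They therefore hold in $G$. Each sheet is relatively closed in $G$ and lies in the compact set $\Sigma_f\cap G$. This proves (i).

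In (ii), any two sinograms $y_1,y_2$ agree on the lines missing $G$. On those lines $(\rho_1-\rho_2)(g_1-g_2)\le0$. So (12) remains true when the integral is restricted to the lines meeting $G$. With all norms restricted in the same way, Lemma 5.6 holds for any two minimizers.

Now define $\mathcal B$, within a small $C^1$ neighborhood of $0$, by requiring (13) for some $\alpha\in[1/M,\alpha_0]$ and some minimizer. The proof of Theorem 3.2 shows that $\mathcal B$ is closed and has empty interior. This proves (ii). ∎

*Proof of Theorem 3.5.* Let $\Pi_n$ denote averaging over the tubes, and put $y_n=N_T/(n|T|)-b$ on $T$. For $0<\varepsilon<1$, the Poisson tail bound shows that $|y_n-\Pi_ny|>\varepsilon$ on $T$ with probability at most $2\exp(-c\varepsilon^2n|T|)$. For large $n$ there are at most $n$ tubes. By the Borel–Cantelli lemma, $y_n-\Pi_ny\to0$ uniformly, almost surely. We work on this event.

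Up to a constant, $u_n$ minimizes

$$\alpha\,TV(v)+\int v\,dx-\int(y_n+b)\log(\Pi_nPv+b)\,d\ell ,$$

where the last integral is over the lines meeting $\Omega$. These functionals are uniformly coercive in $BV(\Omega)$.

The operators $\Pi_n$ converge strongly to the identity in $L^1$, and $\log(\cdot+b)$ is Lipschitz on $[0,\infty)$. So the data terms converge along every $L^1$-convergent sequence in $\mathcal S$. Every $L^1$ limit point of $u_n$ therefore minimizes $L$. By uniqueness, $u_n\to u$ in $L^1$.

As in Lemma 5.1, the level sets of $u_n$ minimize $\mathrm{Per}(F)-\int_Fq_n$, where

$$q_n=\frac1\alpha P^*\frac{y_n-\Pi_nPu_n}{b+\Pi_nPu_n}.$$

These functions are uniformly bounded, so (R2) holds with constants independent of $n$.

Given $K$ and $\varepsilon$, choose a small $r$ such that $u$ varies by at most $\varepsilon$ on $B_{2r}(x)$ for every $x\in K$. Suppose that $u_n(x)>u(x)+2\varepsilon$ at a Lebesgue point $x\in K$. The set $\{u_n>u(x)+2\varepsilon\}$ either contains $B_r(x)$ or has a boundary point in it. In both cases $u_n-u\ge\varepsilon$ on a set of measure at least $cr^d$. This is impossible for large $n$.

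The case $u_n(x)<u(x)-2\varepsilon$ is treated in the same way, using the complement of the level set. ∎

## A A Strong Maximum Principle

The following result is a case of the principle introduced by Vázquez [22], written here for variable coefficients. Hopf's barrier gives a short proof.

**Theorem A.1** *Let $\mathcal M=a^{ij}\partial_{ij}+a^i\partial_i$ be uniformly elliptic, with bounded coefficients, on a connected open subset of $\mathbf R^n$, $n\ge1$. Let $v$ be a $C^2$ function with $0\le v\le1/3$ and $\mathcal Mv\le C_1\omega(v)$, where $C_1>0$. If $v$ vanishes at one point, then it vanishes identically.*

*Proof.* Otherwise there is a ball, with closure in the domain, on which $v>0$ and whose boundary contains a zero $\xi_0$ of $v$. We may take it to be $B_r$. On the annulus $r/2\le|\xi|\le r$ put

$$\varepsilon=\min_{|\xi|=r/2}v,\qquad \phi=\varepsilon\exp(-k|\xi|^2),\qquad \zeta=\phi-\varepsilon\exp(-kr^2).$$

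The function $\omega$ is increasing on $[0,1/3]$. Therefore

$$\mathcal M\zeta\ge(ck^2-Ck)\phi,\qquad \omega(\zeta)\le\omega(\phi)\le\big(\log(1/\varepsilon)+kr^2\big)\phi .$$

For large $k$ we have $\mathcal M\zeta>C_1\omega(\zeta)$.

On the boundary of the annulus, $v\ge\zeta$. At a negative interior minimum of $v-\zeta$ we would have

$$0\le\mathcal M(v-\zeta)<C_1\big(\omega(v)-\omega(\zeta)\big)\le0 .$$

So $v\ge\zeta$ on the annulus. Both functions vanish at $\xi_0$, and the inward normal derivative of $\zeta$ there is positive. Hence $\nabla v(\xi_0)\ne0$, which is impossible at an interior minimum of $v$. ∎
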